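\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\off}{S^{\mathtt{off}}}
\newcommand{\on}{S^{\mathtt{on}}}

\title{Exact Payoff-Flow Conservation for Dynamic Adverse Selection with Off-Menu Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dynamic delegation model of Zhang and Zhu, agents with independent private Markov states choose tasks from menus and may leave at any time for a posted payment. We determine exactly which task policies and exit regions can be implemented when agents time their exits adaptively. A design is implementable if and only if no conserved flow of deviations has a positive gain, and the least information rent equals the supremum of the gains of the flows fed by the prior. The result assumes bounded rewards and a Lipschitz condition on rewards and transitions, and it produces universally measurable payments. It allows Polish state spaces, Borel exit regions, and finite or discounted infinite horizons. It needs no differentiability, full support, zero on-rent, horizontal cutoff, or maximum-sensitive obedience. For smooth finite-horizon models on convex state spaces, we also obtain all implementing payments in closed form. For agents who compare only fixed exit dates, we characterize cutoff-switch mechanisms when transitions also have smooth densities.
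\end{abstract}

\section{Introduction}

Subscription platforms, insurance programs, and distributed engineering systems rely on participants whose circumstances are private and change over time. These participants can usually leave when they wish. The operator of such a system, or principal, must therefore provide two kinds of incentives at once. Those who stay should select the intended tasks, and those who leave should be the ones she intends to release. The two requirements interact, because a task chosen today changes the terms on which an agent can stay or leave tomorrow.

\citet{ZZ23}, extending the single-agent model of \citet{ZZ22}, formalize this problem with a task policy $\sigma$, a coupling policy $\rho$ that pays participating agents, and an off-switch function $\phi$ that posts an exit payment. A mechanism satisfies \emph{dynamic obedient incentive compatibility} (DOIC) if agents follow $\sigma$ and leave in prescribed off regions $\off$. Their Theorem 1, the payoff-flow conservation principle, is a sufficient condition for obedience in tasks. It presupposes auxiliary carrier functions that satisfy three compatibility conditions. Their Theorems 2 and 3 add the exit decision, given such carriers. Theorem 3 further requires either a \emph{horizontal} cutoff or a \emph{knowledgeable} principal, who observes which cell of a partition contains the state. Their Theorems 4 and 5 yield a necessary and sufficient condition on $\sigma$, called constrained monotonicity. It applies when exiting agents are indifferent to staying (\emph{zero on-rent}) and a maximum commutes with a derivative (\emph{maximum-sensitive obedience}).

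Exact characterizations elsewhere follow two routes. The first uses envelopes or single crossing. \citet{PST14} characterize implementability by integral monotonicity in regular Markov environments with scalar types, and \citet{Tian26} extends this approach to hidden actions and endogenous information. \citet{KS15} treat pure stopping problems under dynamic single crossing. On this route the policy essentially determines the continuation payoffs. That property can fail with discrete states or kinked rewards, even in static problems (\citealp{CE13}).

The second route uses duality. \citet{Rochet87} characterizes static implementability by cyclic monotonicity, and \citet{KM13} describe the extremal static transfers. For arbitrary type spaces, \citet{Rahman11} shows that an allocation is implementable if and only if every infinitesimally detectable deviation is at most infinitesimally profitable. The unpublished manuscript \citet{Rahman10} pursues the detection approach in dynamic problems. With finitely many states, actions and periods, dynamic mechanism design is a linear program (\citealp{ZC21}). The reading of dual variables as flows appears in \citet{CDW16} and, for dynamic auctions, in \citet{LP18}.

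We take the second route, and we claim no priority for testing a policy against flows or undetectable deviations. Our contribution is to prove that \emph{exactly} conserved flows suffice in the dynamic model with exit and general state spaces. No limiting deviations are needed. The resulting payments depend only on observed moves, are explicitly bounded, and secure obedience at every state and history.

\subsection{Summary of Main Results}

\citet{ZZ23} define the value of staying as a maximum over planned exit dates, while their proofs use the Bellman recursion of an agent who exits adaptively. We treat both criteria. They agree when on-rents are nonnegative (Proposition~\ref{prop:agree}), but not in general.

Theorem~\ref{thm:main} is the main result. For adaptive agents, under the boundedness and Lipschitz requirements of Assumption~\ref{as:lip}, it gives a conservation condition that is necessary and sufficient for implementability. The condition involves only the base game, $\sigma$ and $\off$. The theorem also gives the least attainable information rent. It covers multidimensional, discrete and nonsmooth models in which payoff equivalence fails. Assumption~\ref{as:lip} holds in every continuous finite-horizon model with compact state and task spaces.

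The remaining results are explicit formulas for finite horizons. Theorem~\ref{thm:smooth} treats differentiable models on convex state spaces by adapting the method of \citet{PST14}. Proposition~\ref{prop:reset} gives the closed-form off-switch without horizontality. Theorem~\ref{thm:plan} characterizes cutoff-switch mechanisms for planned exit dates, assuming smooth rewards and transition densities on convex state spaces.

Sections~\ref{sec:setup} and~\ref{sec:problem} describe the model. Section~\ref{sec:flow} states the main theorem and Section~\ref{sec:further} the explicit formulas. Section~\ref{sec:disc} gives examples and discusses the scope of the results. Proofs are in the appendices.

\section{Preliminaries and Setup}\label{sec:setup}

Measures are finite and Borel, and nonnegative unless called signed. We write $|\lambda|$ for total mass and $z^+=\max\{z,0\}$. Primitives are Borel, and ``u.m.'' means universally measurable. When the horizon $T$ is finite, all terms with index $T+1$ are zero.

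\subsection{Base Game Model}

There are finitely many agents and periods $t=1,2,\dots$ up to $T\le\infty$. We describe one agent and omit his index. In period $t$ he privately observes a state $s$ in a Polish space $S_t$. He then either leaves for good, which is the \emph{off-menu action}, or takes a task $a$ in a standard Borel space $A_t$.

The simultaneous moves of the others are $y\in Y_t$. Each coordinate of $y$ is a task or an isolated symbol $\dagger$, and an agent whose record contains $\dagger$ is treated as absent from then on. The public histories at which our agent is still present form the set $H_t$. Here $H_1$ is a singleton and $H_{t+1}=H_t\times A_t\times Y_t$. We always write $h'=(h,a,y)$.

An agent who stays earns the reward $u_t(s,a,y)$, which includes any discounting. His next state is $\kappa_{t+1}(s,h',\omega)$. The initial states and the shocks $\omega$, which take values in standard Borel spaces, are independent across agents and periods.

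\begin{assumption}\label{as:lip}
For each agent there are metrics $d_t$ that generate the topologies of $S_t$, with diameters $D_t$, such that $\sum_t(D_t+\sup|u_t|)<\infty$ and, for all $t$, all $s,x\in S_t$ and all $h'$,
\begin{equation}\label{eq:lip}
|u_t(s,a,y)-u_t(x,a,y)|+\E\, d_{t+1}\big(\kappa_{t+1}(s,h',\omega),\kappa_{t+1}(x,h',\omega)\big)\le d_t(s,x).
\end{equation}
\end{assumption}

The freedom to choose the metrics makes this assumption mild.

\begin{lemma}\label{lem:metric}
Assumption~\ref{as:lip} holds in each of the following cases.
\begin{itemize}
\item[(i)] $T<\infty$, the state spaces are compact metric, rewards are bounded, and $u_t$ and $\kappa_t$ are Lipschitz in the state, uniformly in their other arguments.
\item[(ii)] All state and task spaces are compact metric, each $u_t$ and each $\kappa_t(\cdot,\cdot,\omega)$ is continuous, and $\sum_t t\sup|u_t|<\infty$.
\end{itemize}
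\end{lemma}

Case (i) corresponds to the Lipschitz part of Conditions 1 and 2 of \citet{ZZ23}. Case (ii) allows geometric discounting.

\section{Problem Formulation}\label{sec:problem}

\subsection{Dynamic Delegation Mechanism}

A \emph{design} $(\sigma,\off)$ specifies, for each agent and period, a Borel task policy $\sigma_t:S_t\times H_t\to A_t$ and a Borel off region $\off_t\subseteq S_t\times H_t$. The complement $\on_t$ is the on region, and the menu at $h$ is $\sigma_t(S_t,h)$. \emph{Payments} consist of u.m.\ functions $\rho_t(h')$, received after staying, and $\phi_t(h)$, received upon leaving, with $\sum_t(\sup|\rho_t|+\sup|\phi_t|)<\infty$.

The design determines the beliefs. Starting from the prior, the public belief about each agent is conditioned on his observed move, on the presumption that he obeys, and is then carried forward by his dynamics. We fix Borel versions of the conditional laws, which also settles beliefs after null moves. By independence, these beliefs give a Borel kernel $\nu_t(dy|h)$ for the moves of obedient opponents, including their exits. The proofs use only that $\nu_t$ is a Borel kernel that does not depend on payments. If the opponents' past states are disclosed and add information, they can be appended to $y$, and payments may then depend on them.

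\subsection{Agents' Dynamic Decision-Making}

Define the expected reward, the transition operator, and the \emph{net price} of a task by
\begin{align*}
r_t(s,h,a)&=\int u_t(s,a,y)\,\nu_t(dy|h),\\
P_tf(s,h,a)&=\int \E f\big(\kappa_{t+1}(s,h',\omega),h'\big)\,\nu_t(dy|h),\\
p_t(h,a)&=\int\big[\rho_t(h')+\phi_{t+1}(h')\big]\,\nu_t(dy|h)-\phi_t(h).
\end{align*}
The advantage of staying with task $a$ over leaving now has the form $w_t(s,h,a)+p_t(h,a)$. The \emph{on-rent} is this advantage at the obedient task:
\begin{equation}\label{eq:Z}
Z_t(s,h)=w_t(s,h,\sigma_t(s,h))+p_t(h,\sigma_t(s,h)).
\end{equation}
The payoff-to-go is $\phi_t+Z_t^+$. The function $w_t$ depends on how the agent evaluates later exits.

\paragraph{Adaptive exit.} An agent who may condition his exit on future observations has
\begin{equation}\label{eq:w}
w_t=r_t+P_tZ_{t+1}^+ .
\end{equation}
For $T=\infty$ we take the unique bounded u.m.\ solution of \eqref{eq:Z}--\eqref{eq:w} with $\sup|Z_t|\to0$. It is the uniform limit of the truncated recursions.

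\paragraph{Planned exit dates.} For $T<\infty$, an agent who compares only deterministic last periods $L\in\{t,\dots,T\}$ has $w_t=\max_L w_t^L$, where $Z^L_{L+1}=0$ and
\begin{equation}\label{eq:wL}
w_t^L=r_t+P_tZ^L_{t+1},\qquad Z^L_t(s,h)=w^L_t(s,h,\sigma_t(s,h))+p_t(h,\sigma_t(s,h)).
\end{equation}
Here $\phi_t+w_t^L+p_t$ is the prospect function of \citet{ZZ23}.

\subsection{Dynamic Obedient Incentive Compatibility}

For a period-$t$ function $f(s,h,a)$, which may be independent of $a$, let
\[
\Delta f(s,x,h)=f(s,h,\sigma_t(x,h))-f(x,h,\sigma_t(x,h)).
\]

\begin{definition}[DOIC]
Payments are \emph{DOIC} for an agent if, for all $t$,
\begin{align}
&\Delta Z_t\ge\Delta w_t\quad\text{on }S_t\times S_t\times H_t,\tag{R}\label{R}\\
&Z_t\le0\text{ on }\off_t,\qquad Z_t\ge0\text{ on }\on_t.\tag{O}\label{O}
\end{align}
A design is \emph{implementable} if every agent has DOIC payments. \hfill$\triangle$
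\end{definition}

By \eqref{eq:Z}, condition \eqref{R} says that $\sigma_t(s,h)$ is a best task on the menu at every state. Condition \eqref{O} makes the prescribed exit decision optimal, with ties broken in the principal's favor. These are the RAIC and OAIC constraints of \citet{ZZ23}. Under adaptive exit they say that obedience attains the maximum in the Bellman equation, so they also exclude multi-period deviations.

\begin{proposition}\label{prop:agree}
Let $T<\infty$ and fix payments. If an agent's on-rents are everywhere nonnegative under one of the two criteria, then both criteria give him the same $w_t$ and $Z_t$.
\end{proposition}

Proposition~\ref{prop:agree} covers individually rational mechanisms, whose off regions are empty, and mechanisms with zero on-rent in the off regions.

\section{Exact Payoff-Flow Conservation}\label{sec:flow}

\subsection{Conserved Flows}

A \emph{flow} is a sequence $\lambda=(\lambda_t)$ of measures on $S_t\times S_t\times H_t$ with $\sup_t|\lambda_t|<\infty$. Mass at $(s,x,h)$ represents agents in state $s$ who take the task meant for state $x$. The \emph{balance} $\partial\lambda_t$ and the next \emph{inflow} $m_{t+1}$ are the signed measures on $S_t\times H_t$ and $S_{t+1}\times H_{t+1}$ given, for bounded Borel $f$, by
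\[
\int f\,d\partial\lambda_t=\int\Delta f\,d\lambda_t,\qquad
\int f\,dm_{t+1}=\int\Delta(P_tf)\,d\lambda_t .
\]
Thus $\partial\lambda_t$ is the excess of true states over imitated states, and $m_{t+1}$ is what that excess becomes one period later. The \emph{gain} of the flow is
\[
J(\lambda)=\sum_t\int\Delta r_t\,d\lambda_t .
\]
The series converges absolutely under Assumption~\ref{as:lip}.

\begin{definition}[Conservation]
Let $\mu$ be a measure on $S_1$ and put $m_1=\mu$. A flow is \emph{$\mu$-conserved} if, for all $t$ and as inequalities between measures,
\begin{equation}\label{eq:cons}
\partial\lambda_t\ge0\ \text{ on }\off_t,\qquad \partial\lambda_t\le m_t\ \text{ on }\on_t .
\end{equation}
\hfill$\triangle$
\end{definition}

Off states may supply imitators freely, but they may not be imitated on net. The net supply of imitators from on states is limited by the inflow. Neither $J$ nor \eqref{eq:cons} involves payments.

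\subsection{A Necessary and Sufficient Condition}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:lip} holds and exit is adaptive. Fix any design.
\begin{itemize}
\item[(i)] The design is implementable if and only if, for every agent, every $0$-conserved flow has $J(\lambda)\le0$.
\item[(ii)] In that case, for every agent and every measure $\mu$ on $S_1$,
\begin{equation}\label{eq:dual}
\min_{(\rho,\phi)\ \mathrm{DOIC}}\ \int Z_1^+\,d\mu=\sup\{J(\lambda):\lambda\text{ is $\mu$-conserved}\}.
\end{equation}
The minimum is attained with any prescribed off-switch function. With $\phi=0$, it is attained with $|\rho_t|\le\sup|u_t|+D_t+D_{t+1}$.
\end{itemize}
If $T<\infty$ and all off regions are empty, the same statements hold for planned exit dates.
\end{theorem}

Theorem~\ref{thm:main} settles obedience in tasks and in exits together. It presupposes no carrier functions, and the principal observes only moves. No fixed point in conjectures is needed, because the design already determines $\nu_t$.

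Part (ii) prices the design. Take $\mu$ to be the prior, and suppose that participation requires $\phi_1\ge0$. The largest expected revenue from the agent is then his expected reward under obedience minus the right side of \eqref{eq:dual}.

For $T=1$ and an empty off region, $0$-conservation means $\partial\lambda_1=0$. Cycles are flows of this kind, so part (i) is a dynamic counterpart of the theorem of \citet{Rochet87}. The exactness of \eqref{eq:cons} has the following consequence.

\begin{corollary}\label{cor:approx}
Suppose that Assumption~\ref{as:lip} holds, $T<\infty$, and exit is adaptive. Suppose that for every $\varepsilon>0$ each agent has payments that violate \eqref{R} and \eqref{O} by at most $\varepsilon$. Then the design is implementable, even if those payments grow without bound as $\varepsilon\to0$.
\end{corollary}

\section{Further Characterizations}\label{sec:further}

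Throughout this section $T<\infty$. Line integrals are taken along straight segments, and derivatives are taken in the state argument only.

\subsection{Formulations of Carrier Functions}

\begin{condition}\label{c:smooth}
(a) Each $S_t$ is a compact convex subset of a Euclidean space with nonempty interior. Each $u_t$ is bounded and is differentiable in the state with uniformly bounded gradient.
(b) Each $\kappa_t$ is differentiable in the state with uniformly bounded derivative.
\end{condition}

Let the agent take $a$ at $(s,h)$ in period $t$ and obey afterwards. Let $\tau>t$ be his exit period, with $\tau=T+1$ if he never leaves. Along the resulting path, put $I_{t,k}=\mathrm{D}\kappa_k\cdots\mathrm{D}\kappa_{t+1}$, with $I_{t,t}$ the identity. Fix $o_t\in S_t$, and define the stopped impulse response and the \emph{carrier} by
\[
q_t(s,h,a)=\E\sum_{k=t}^{\tau-1}I_{t,k}^{\top}\nabla u_k(s_k,a_k,y_k),\qquad
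g_t(s,h)=\int_{o_t}^{s}q_t(v,h,\sigma_t(v,h))\cdot dv .
\]

\begin{theorem}\label{thm:smooth}
Suppose that Condition~\ref{c:smooth} holds and exit is adaptive. A design is implementable if and only if, for every agent and all $t,h,s,x$,
\begin{align}
g_t(s,h)-g_t(x,h)&\ge\int_x^s q_t(v,h,\sigma_t(x,h))\cdot dv,\tag{M}\label{M}\\
g_t(s,h)&\ge g_t(x,h)\quad\text{whenever }(s,h)\in\on_t,\ (x,h)\in\off_t.\tag{L}\label{L}
\end{align}
In that case, payments are DOIC if and only if there are bounded u.m.\ functions $c_t(h)$, with $g_t\le c_t$ on $\off_t$ and $g_t\ge c_t$ on $\on_t$, such that for all $t,x,h$ and $a=\sigma_t(x,h)$,
\begin{equation}\label{eq:price}
p_t(h,a)=g_t(x,h)-c_t(h)-r_t(x,h,a)-P_t\big[(g_{t+1}-c_{t+1})^+\big](x,h,a).
\end{equation}
\end{theorem}

For scalar states, \eqref{M} is the integral monotonicity of \citet{PST14} with the impulse responses stopped at exit, and the proof follows their envelope argument (see also \citealp{MS02}). Condition \eqref{L} says that the off region is a lower level set of the carrier, up to ties. Together they replace constrained monotonicity and require neither zero on-rent nor maximum-sensitive obedience.

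\subsection{Persistence Transformation}

Fix Borel maps $b_t:H_t\to S_t$, called \emph{anchors}. Payments are \emph{anchored} if $Z_t(b_t(h),h)=0$ for all $t$ and $h$. The cutoff-switch mechanisms of \citet[Definition 6]{ZZ23} are anchored by definition at the points of their boundary profiles. If each $b_t(h)$ is a common boundary point of the on and off regions at $h$, then all DOIC payments with on-rents continuous in the state are anchored.

The \emph{reset process} from $(t,h)$ starts in state $b_t(h)$, always takes the obedient task, and never leaves. Whenever its state falls in the off region in a later period $k$, the state is first moved to $b_k(h_k)$.

\begin{proposition}\label{prop:reset}
With bounded rewards and adaptive exit, anchored DOIC payments satisfy
\[
\phi_t(h)=\E\sum_{k=t}^T\big[u_k(s_k,a_k,y_k)+\rho_k(h_{k+1})\big]
\]
along the reset process from $(t,h)$.
\end{proposition}

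Constrained processes of this kind are due to \citet{KS15}. \citet{ZZ23} project each off interval onto a maximizer of the one-period payoff, and they use horizontality to reconcile the intervals. Proposition~\ref{prop:reset} shows that a single state with zero on-rent serves for the whole region.

\subsection{Planned Exit Dates}

\begin{condition}\label{c:dens}
Condition~\ref{c:smooth}(a) holds. The law of $\kappa_{t+1}(s,h',\omega)$ has a jointly Borel density with respect to a fixed finite measure on $S_{t+1}$. This density is differentiable in $s$ with uniformly bounded gradient.
\end{condition}

Given anchors, define the following functions backward in time, starting from $\hat Z^L_{L+1}=0$. Put $\hat w^L_t=r_t+P_t\hat Z^L_{t+1}$ and $\hat w_t=\max_{t\le L\le T}\hat w^L_t$. Let $L_t(v,h)$ be the least maximizer at $(v,h,\sigma_t(v,h))$, and set
\begin{align*}
\hat Z_t(s,h)&=\int_{b_t(h)}^s\nabla\hat w_t^{L_t(v,h)}(v,h,\sigma_t(v,h))\cdot dv,\\
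\hat Z^L_t(s,h)&=\hat Z_t(s,h)+(\hat w^L_t-\hat w_t)(s,h,\sigma_t(s,h)).
\end{align*}
These functions depend only on the base game, the design, and the anchors.

\begin{theorem}\label{thm:plan}
Suppose that Condition~\ref{c:dens} holds and exit dates are planned. An agent has anchored DOIC payments if and only if $(\hat Z_t,\hat w_t)_t$ satisfies \eqref{R} and \eqref{O}. In that case, the anchored DOIC payments are exactly those with
\begin{equation}\label{eq:pprice}
p_t(h,\sigma_t(x,h))=\hat Z_t(x,h)-\hat w_t(x,h,\sigma_t(x,h))\quad\text{for all }t,x,h.
\end{equation}
If every anchor is a common boundary point of the on and off regions, then all DOIC payments are anchored.
\end{theorem}

The integrand uses the date that maximizes the value, which need not be the date that maximizes the slope. This is why maximum-sensitive obedience is unnecessary.

\section{Discussions}\label{sec:disc}

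Both examples below have one agent, $T=2$, and $S_1=S_2=[-1,1]$. The second state $s'$ has density $(1+ss'/2)/2$, and $\kappa_2$ is the corresponding quantile function. The density is smooth and at least $1/4$, so the transition meets the requirements of Conditions~\ref{c:smooth} and~\ref{c:dens}. Direct integration gives $\E[s'|s]=s/6$, $\E[(s')^+|s]=1/4+s/12$, and $\E[\,|s'|\,|s]=1/2$.

\subsection{Why Flows Are Needed}

Fix an integer $k\ge1$. Let $A_t=[-1,1]$, $\sigma_t(s,h)=s$, $u_1=|s-a|/k$ and $u_2=-6|s'-a|$, with empty off regions. In period 2, \eqref{R} says exactly that $Z_2$ is $6$-Lipschitz in $s'$. Hence, after the first task $x$, the continuation value is affine in $s$, and its possible slopes $\theta(x)$ fill $[-1,1]$. In period 1, \eqref{R} reads
\[
Z_1(s)-Z_1(x)\ge|s-x|/k+\theta(x)(s-x).
\]
For $x<s$, adding this inequality to its reverse gives $\theta(s)-\theta(x)\ge2/k$. No set of $k+2$ states can satisfy this, so the design is not implementable.

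It becomes implementable when $S_1$ is restricted to any $x_1<\dots<x_{k+1}$. Take $\theta(x_j)=-1+2(j-1)/k$, and let $Z_1\ge0$ have slope $\theta(x_j)+1/k$ between $x_j$ and $x_{j+1}$. Moreover, if $\theta(x)$ could be chosen separately for each imitator, a constant $Z_1$ would work on all of $S_1$. A cycle test that picks the best continuation edge by edge therefore accepts this design. Flows reject it, because the inflows created by different imitators of one task can cancel.

\subsection{Horizontality and Constrained Monotonicity}

Let $A_1=[0,1]$, $A_2=[0,24]$, $u_1=-a_1s/2-2s^2$, and $u_2=a_2s'$. Let $\sigma_2(s',a_1)=12(1+a_1\operatorname{sgn}s')$, with second-period off region $[-1,0]$. Take $o_t=0$ and adaptive exit. Then $g_2=12(s'+a_1|s'|)$ satisfies \eqref{M} and \eqref{L}, with $c_2=0$. Since $P_1g_2^+=(1+a_1)(3+s)$, we have $q_1=1+a_1/2-4s$.

First let $\sigma_1\equiv0$. Then $g_1=s(1-2s)$, so the off region $[-1,0]\cup[1/2,1]$ is implementable, with strictly negative on-rent in its interior. Under condition (C1) of \citet{ZZ23}, a horizontal cutoff requires equal one-period utilities at $0$ and $1/2$. These utilities differ by $1/2$ for every $\rho$, so no horizontal cutoff satisfying (C1) covers this design.

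Next consider constrained monotonicity. It compares $\max_L\int_x^s q^L(v,\sigma_1(v))\,dv$ with $\max_L\int_x^s q^L(v,\sigma_1(x))\,dv$, where $q^L$ is the impulse response up to the fixed date $L$. Here $q^1=-a_1/2-4s$ and $q^2=q^1+2$. In period 1 the condition therefore reduces to $\int_x^s(\sigma_1(v)-\sigma_1(x))\,dv\le0$, which is the reverse of \eqref{M}.

The policy $\sigma_1=(1+s)/2$ violates this condition. Yet $g_1=\frac58s(2-3s)$, and the policy is implementable with the off region $[-1,0]\cup[2/3,1]$. The policy $\sigma_1=(1-s)/2$ satisfies the condition and is implementable with no first-period off region. For adaptive agents, the extra hypotheses of \citet{ZZ23} thus cannot be dropped without changing the condition itself.

Finally, let $\sigma_1\equiv0$ with planned exit dates and $b_2=0$. Then $\hat w_1=2s^+-2s^2$. The on region $(1/4,3/4)$ is implementable and $(0,1/2)$ is not, while the opposite holds under adaptive exit. Neither criterion's set of implementable designs contains the other's.

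\subsection{Scope}

Theorem~\ref{thm:main} uses Assumption~\ref{as:lip}, which Theorems 1--3 of \citet{ZZ23} do not state. We do not treat general discontinuous primitives, and we obtain universally measurable payments without asserting that Borel ones exist. For planned exit dates with strictly negative on-rents, our characterization requires Condition~\ref{c:dens} and anchored payments. The nonsmooth version of that case remains open.

\appendix

\section{Proofs of Lemma~\ref{lem:metric} and Proposition~\ref{prop:agree}}

\paragraph{Lemma~\ref{lem:metric}.} In case (i), let $C$ be a common Lipschitz constant. Multiply the metric of $S_t$ by $C_t=1+C(1+C_{t+1})$, where $C_{T+1}=0$.

In case (ii), take compatible metrics $\bar d_t\le1$ and put
\[
\beta_t(s,x)=2^{-t}\bar d_t(s,x)+\max_{a,y}|u_t(s,a,y)-u_t(x,a,y)|.
\]
For finite $n\le T$, set $d^n_{n+1}=0$ and, for $t\le n$,
\[
d^n_t(s,x)=\beta_t(s,x)+\max_{h'}\E\,d^n_{t+1}\big(\kappa_{t+1}(s,h',\omega),\kappa_{t+1}(x,h',\omega)\big).
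\]
These are metrics. They are continuous by bounded convergence and compactness of $H_{t+1}$. For $n'>n$ we have $0\le d^{n'}_t-d^n_t\le\sum_{k>n}\sup\beta_k$. Let $d_t$ be $d^T_t$, or the uniform limit in $n$ if $T=\infty$. Then $d_t$ is continuous and dominates $2^{-t}\bar d_t$, so it generates the topology. It satisfies \eqref{eq:lip}, and $\sum_tD_t\le\sum_kk\sup\beta_k<\infty$. \hfill$\square$

\paragraph{Proposition~\ref{prop:agree}.} We show backward that both on-rents equal $Z^T_t$. This is trivial at $T+1$. If it holds at $t+1$, then $Z^T_{t+1}\ge0$, and $Z^T_{t+1}\ge Z^L_{t+1}$ for all $L\ge t$. Both criteria therefore give $w_t=r_t+P_tZ^T_{t+1}=w^T_t$, and hence $Z_t=Z_t^T$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}

An agent's constraints involve only his own payments, so we fix one agent. We use the following standard facts.

\begin{itemize}
\item[(F1)] In standard Borel spaces, projections of Borel sets are u.m., and so are compositions of u.m.\ maps. Integrals of bounded u.m.\ functions against Borel kernels are u.m.\ and obey Fubini's theorem. Given a measure, a u.m.\ map is Borel on some Borel set of full measure (\citealp[Chapter 7]{BS78}).
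\item[(F2)] A Borel subset of a product of standard Borel spaces with nonempty sections contains the graph of a u.m.\ map (\citealp[Proposition 7.49]{BS78}).
\item[(F3)] Let $\Phi(z,V)$ be measurable in $z$, for any given $\sigma$-field, and continuous in $V$ on a compact metric space. Then a minimizer in $V$ can be chosen measurably in $z$ (\citealp[Theorem 18.19]{AB06}).
\item[(F4)] Let $K$ be compact and convex and let $C$ be convex. If $f:K\times C\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_K\sup_Cf=\sup_C\min_Kf$ (\citealp{Fan53}).
\end{itemize}

\subsection{An Upper Bound on Gains}\label{app:weak}

Let payments be DOIC and let $\lambda$ be $\mu$-conserved. By \eqref{R}, and then by \eqref{O} and \eqref{eq:cons},
\[
\int\Delta r_t\,d\lambda_t+\int Z^+_{t+1}\,dm_{t+1}\le\int Z_t\,d\partial\lambda_t\le\int_{\on_t}Z_t\,dm_t=\int Z_t^+\,dm_t .
\]
Sum over $t$. If $T=\infty$, the remainder vanishes because $\sup|Z_t|\to0$ and the masses are bounded. Thus
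\begin{equation}\label{eq:weak}
J(\lambda)\le\int Z_1^+\,d\mu .
\end{equation}
Taking $\mu=0$ proves necessity in (i).

\subsection{From On-Rents to Payments}

\begin{lemma}\label{lem:pay}
Let $Z_t$ be u.m.\ functions with $\sum_t\sup|Z_t|<\infty$, and define $w_t$ by \eqref{eq:w}. Suppose that $Z_t$ and $w_t$ are continuous in the state and satisfy \eqref{R} and \eqref{O}. Then the payments
\[
\phi_t=0,\qquad\rho_t(h,a,y)=\inf_{s\in S_t}\big[Z_t(s,h)-w_t(s,h,a)\big]
\]
are DOIC and have on-rents $Z_t$.
\end{lemma}

\begin{proof}
The infimum may be taken over a countable dense set, so $\rho_t$ is u.m. Its bounds are summable. By \eqref{R}, the infimum for $a=\sigma_t(x,h)$ is attained at $x$. This is \eqref{eq:Z}, so $Z$ solves the recursion that defines the on-rents.
\end{proof}

\subsection{Problems without Exit}

An \emph{exit-free problem} has data $(S_t,d_t,A_t,Y_t,\nu_t,\kappa_t,u_t,\sigma_t)$ as before, satisfying Assumption~\ref{as:lip}. It has no off regions, and $u_t$ may depend on all of $h'$. By appending periods with singleton spaces and zero rewards, we may take $T=\infty$.

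Fix $o_t\in S_t$ and a dense sequence $(e_j)$ in $S_t$, whose period index we suppress. Let $B_t$ be the set of $1$-Lipschitz functions on $S_t$ that vanish at $o_t$. Under pointwise convergence $B_t$ is compact and convex. It is metrized by the Hilbert norm $|V|_*^2=\sum_j2^{-j}V(e_j)^2$. Evaluation is jointly continuous, so a u.m.\ map $H_t\to B_t$ defines a u.m.\ function on $S_t\times H_t$.

Let $M_t$ be the space of signed measures on $S_t$ with total mass zero. For $m\in M_t$, the map $V\mapsto\int V\,dm$ is continuous on $B_t$ by bounded convergence. An \emph{exact flow from $(t,h)$ with source $m$} is a sequence $(\lambda_k)_{k\ge t}$ of measures with bounded masses such that
\[
\partial\lambda_t=m\otimes\delta_h,\qquad\partial\lambda_k=m_k\quad(k>t).
\]
Let $\Gamma_t(h,m)$ be the supremum of the gains of these flows. We omit $h$ when $t=1$.

\begin{proposition}\label{prop:core}
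Suppose that $\Gamma_1(0)\le0$. Then there is a nonempty compact convex set $K_1\subseteq B_1$ with $\min_{V\in K_1}\int V\,dm=\Gamma_1(m)$ for all $m\in M_1$. Every $V_1\in K_1$ extends to a sequence of u.m.\ maps $V_t:H_t\to B_t$ such that, everywhere,
\begin{equation}\label{eq:pot}
\Delta V_t\ge\Delta(r_t+P_tV_{t+1}).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: bounds on $\Gamma_t$.} For a measure $\gamma$ on $S_t\times S_t$, let $\partial\gamma$ be its first marginal minus its second. Put
\[
\|m\|=\inf\Big\{\int d_t\,d\gamma:\partial\gamma=m\Big\}.
\]
The normalized product of the positive and negative parts of $m\neq0$ is admissible, so this is a finite seminorm on $M_t$. Also $|\int V\,dm|\le\|m\|$ for $V\in B_t$.

The countable set $M^0_t$ of rational combinations of the measures $\delta_{e_j}-\delta_{o_t}$ is dense in $M_t$. Indeed, moving each state to the nearest of $e_1,\dots,e_n$ has a cost that tends to zero by bounded convergence, and the resulting coefficients can be approximated by rationals.

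Let $m^{h'}\in M_{t+1}$ be the image of $m$ under the transition $\kappa_{t+1}(\cdot,h',\omega)$. Applying one shock to both coordinates of $\gamma$ and using \eqref{eq:lip} gives $\|m^{h'}\|\le\|m\|$.

Given $\gamma$ with $\partial\gamma=m$, define its \emph{shadow flow} as follows. Put $\lambda_t=\gamma\otimes\delta_h$. To obtain $\lambda_{k+1}$, start from $(s,x,h)$ distributed as $\lambda_k$, take $a=\sigma_k(x,h)$, draw $y\sim\nu_k(\cdot|h)$, and move $s$ and $x$ with the same shock. This flow is exact and has constant mass. By \eqref{eq:lip},
\[
\int\Delta r_k\,d\lambda_k\ge\int d_{k+1}\,d\lambda_{k+1}-\int d_k\,d\lambda_k .
\]
Its gain is therefore at least $-\int d_t\,d\gamma$, and $\Gamma_t(h,m)\ge-\|m\|$.

An exact flow from $(t,h)$ with source $0$, preceded by zero measures, is an exact flow from period 1 with source $0$. Hence $\Gamma_t(h,0)=0$. Flows can be added and scaled, so $\Gamma_t(h,\cdot)$ is superadditive and positively homogeneous. In particular, $\Gamma_t(h,m)\le-\Gamma_t(h,-m)\le\|m\|$, and
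\begin{equation}\label{eq:Glip}
|\Gamma_t(h,m)-\Gamma_t(h,n)|\le\|m-n\|.
\end{equation}

\emph{Step 2: the sets $K_t(h)$.} Define the compact convex set
\[
K_t(h)=\Big\{V\in B_t:\int V\,dm\ge\Gamma_t(h,m)\text{ for all }m\in M_t\Big\}.
\]
By \eqref{eq:Glip} it suffices to test $m\in M^0_t$.

Fix $m\in M_t$. The Hahn--Banach theorem gives a linear functional $\ell\ge\Gamma_t(h,\cdot)$ on $M_t$ with $\ell(m)=\Gamma_t(h,m)$. Since $\ell\ge-\|\cdot\|$, we have $|\ell|\le\|\cdot\|$. Thus $V(s)=\ell(\delta_s-\delta_{o_t})$ belongs to $B_t$. It represents $\ell$ on $M^0_t$, and hence on $M_t$. Consequently $K_t(h)$ is nonempty and
\begin{equation}\label{eq:supp}
\min_{V\in K_t(h)}\int V\,dm=\Gamma_t(h,m).
\end{equation}

Sequences of measures form a standard Borel space. Exactness can be tested on countable generating algebras, and both the mass bound and the gain are Borel. So the pairs $(h,\lambda)$ for which $\lambda$ is exact from $(t,h)$ with source $m$, and has gain above a given number, form a Borel set. By (F1), $h\mapsto\Gamma_t(h,m)$ is u.m. The same argument applies to $h'\mapsto\Gamma_{t+1}(h',m^{h'})$.

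\emph{Step 3: concatenation.} Fix $z=(h,a)$ and let $C_z=\{x:\sigma_t(x,h)=a\}$. Let $\gamma$ be a measure concentrated on $S_t\times C_z$, and put $m=\partial\gamma$. We claim that
\begin{equation}\label{eq:concat}
\Gamma_t(h,m)\ge\int r_t(s,h,a)\,m(ds)+\int\Gamma_{t+1}(h',m^{h'})\,\nu_t(dy|h).
\end{equation}
Write $G(y)$ for the last integrand. It is bounded, and it is Borel on a Borel set of full measure. Fix $\varepsilon>0$. By (F2) and (F1), on a smaller Borel set of full measure we can choose, in a Borel way, an exact flow $\lambda^y$ from $(t+1,h')$ with source $m^{h'}$ and gain above $G(y)-\varepsilon$.

Let $E_N$ be the part of this set on which $\sup_k|\lambda^y_k|\le N$. Outside $E_N$, let $\lambda^y$ instead be the shadow flow of the common-shock image of $\gamma$. That flow is Borel in $y$, has mass $|\gamma|$, and has gain at least $-\int d_t\,d\gamma$. Now put
\[
\lambda_t=\gamma\otimes\delta_h,\qquad\lambda_k=\int\lambda^y_k\,\nu_t(dy|h)\quad(k>t).
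\]
The masses are bounded. Every imitated state takes the task $a$, so the inflow generated by $\lambda_t$ is $\int m^{h'}\otimes\delta_{h'}\,\nu_t(dy|h)=\partial\lambda_{t+1}$. The later equations hold by linearity, so the flow is exact. Its gain is at least
\[
\int r_t(s,h,a)\,m(ds)+\int_{E_N}(G-\varepsilon)\,d\nu_t-\nu_t(E_N^c|h)\int d_t\,d\gamma .
\]
Letting $N\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:concat}.

\emph{Step 4: approximate continuations.} Suppose that $V_t$ is u.m.\ and $V_t(\cdot,h)\in K_t(h)$ for all $h$. We construct $V_{t+1}$ with the same properties and with \eqref{eq:pot}.

For each $n\in M^0_t$ there is a u.m.\ map $f^n$ with
\[
f^n(h')\in K_{t+1}(h'),\qquad\int f^n(h')\,dn^{h'}=\Gamma_{t+1}(h',n^{h'})\quad\text{for all }h'.
\]
To see this, enumerate $M^0_{t+1}=\{n_j\}$ and apply (F3) on $B_{t+1}$ to
\[
\Big[\int V\,dn^{h'}-\Gamma_{t+1}(h',n^{h'})\Big]^++\sum_j2^{-j}\min\Big\{1,\Big[\Gamma_{t+1}(h',n_j)-\int V\,dn_j\Big]^+\Big\}.
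\]
The minimum is zero by \eqref{eq:supp}. Let $\mathcal F$ be the countable set of rational convex combinations of the maps $f^n$. Each member selects from $K_{t+1}$.

For a u.m.\ map $f:H_{t+1}\to B_{t+1}$, put
\[
R^f_z(s)=V_t(s,h)-r_t(s,h,a)-P_tf(s,h,a).
\]
This function is $2$-Lipschitz by \eqref{eq:lip}. The choice $V_{t+1}=f$ satisfies \eqref{eq:pot} exactly when, for each $z$, every point of $C_z$ minimizes $R^f_z$. By the Lipschitz property and density, this holds at $z$ if and only if
\[
\mathrm{err}(z,f)=\sum_{j,l}2^{-j-l}\big[R^f_z(e_j)-R^f_z(e_l)-2\,\mathrm{dist}(e_j,C_z)\big]^+
\]
is zero. Here the distance to the empty set is $+\infty$. The function $\mathrm{err}$ is convex in $f$. It is u.m.\ in $z$, because $\{z:\mathrm{dist}(e_j,C_z)<c\}$ is the projection of a Borel set.

We claim that $\inf_{f\in\mathcal F}\mathrm{err}(z,f)=0$ for every $z$. Let $\mathcal R$ be the closure of $\{R^f_z-R^f_z(o_t):f\in\mathcal F\}$ in $2B_t$. It is compact and convex. The series above is continuous on $2B_t$, so it is enough to find $R\in\mathcal R$ with $R(s)\ge R(x)$ for all $(s,x)\in S_t\times C_z$.

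If there is none, then by compactness finitely many of these constraints are already inconsistent on $\mathcal R$. Finite-dimensional separation gives a finitely supported measure $\gamma$ on $S_t\times C_z$ such that $m=\partial\gamma$ satisfies $\max_{R\in\mathcal R}\int R\,dm<0$. On the other hand, for $n\in M^0_t$, Step 1 gives
\[
\int f^n(h')\,dm^{h'}\le\Gamma_{t+1}(h',m^{h'})+2\|m-n\|.
\]
Combining this with $V_t(\cdot,h)\in K_t(h)$ and \eqref{eq:concat} yields $\int R^{f^n}_z\,dm\ge-2\|m-n\|$. Letting $n\to m$ gives a contradiction, which proves the claim.

\emph{Step 5: an exact measurable continuation.} We pass to the limit by a near-minimal-norm argument. Limits of measurable convex combinations, taken forward in time, are also used by \citet{KP24} for dual attainment in adapted transport.

Let $\|f\|_z^2=\int|f(z,y)|_*^2\,\nu_t(dy|h)$ and $\mathcal F_N(z)=\{f\in\mathcal F:\mathrm{err}(z,f)<1/N\}$. These sets are nonempty, decrease in $N$, and are closed under midpoints. The u.m.\ functions
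\[
\eta_N(z)=\inf\{\|f\|_z^2:f\in\mathcal F_N(z)\}
\]
increase to a finite limit $\eta(z)$.

Put $N_0=0$, and let $N_j(z)$ be the least $N>N_{j-1}(z)$ with $\eta_N(z)>\eta(z)-4^{-j}$. In a fixed enumeration of $\mathcal F$, take the first $f\in\mathcal F_{N_j(z)}(z)$ with $\|f\|^2_z<\eta(z)+4^{-j}$, and set $f_j(z,\cdot)=f(z,\cdot)$. Each $f_j$ is u.m.\ on $H_{t+1}$.

At $z$, the midpoint of the choices for $j$ and $j+1$ lies in $\mathcal F_{N_j(z)}(z)$. The parallelogram identity therefore gives
\[
\|f_j-f_{j+1}\|_z^2\le4(\eta+4^{-j})-4(\eta-4^{-j})=8\cdot4^{-j}.
\]
The norms are summable. Hence, for every $z$, the sequence $f_j(z,y)$ converges in $B_{t+1}$ for $\nu_t(\cdot|h)$-almost every $y$.

Let $V_{t+1}$ be the limit where it exists, and $f_1$ elsewhere. It is u.m.\ and takes values in the closed sets $K_{t+1}(h')$. By bounded convergence, $\mathrm{err}(z,V_{t+1})=0$ for every $z$, which is \eqref{eq:pot}. Forward induction from any $V_1\in K_1$ completes the proof.
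\end{proof}

\subsection{Restoring the Off-Menu Action}

Suppose that every $0$-conserved flow has $J\le0$. Form an exit-free problem by splitting period $t$ into two stages, both with state space $(S_t,d_t)$. At the first stage the actions are ``stay'' and ``leave'', the reward is zero, the state does not move, and ``leave'' is prescribed exactly on $\off_t$. The second stage has the original period-$t$ data.

Call a history \emph{dead} if it contains ``leave'', and \emph{live} otherwise. At dead histories, set the rewards to zero and prescribe a constant action, keeping $\nu$ and $\kappa$ as if the agent had stayed. Assumption~\ref{as:lip} continues to hold. The live histories at either stage of period $t$ are identified with $H_t$.

\emph{Exact flows give conserved flows.} Take an exact flow from the first stage with source $m\le\mu$. Let $\xi_t$ and $\lambda_t$ be its restrictions to live histories at the two stages of period $t$. Split $\xi_t=\xi_t^{\mathtt{on}}+\xi_t^{\mathtt{off}}$ according to the region that contains $(x,h)$. Live histories have only live predecessors, so exactness gives
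\[
\partial\lambda_t=\partial\xi_t^{\mathtt{on}},\qquad\partial\xi_t=m_t\ \ (t\ge2),\qquad\partial\xi_1=m\le\mu,
\]
where $m_t$ is the inflow generated by $\lambda_{t-1}$. By construction, $\partial\xi_t^{\mathtt{on}}\ge0$ on $\off_t$ and $\partial\xi_t^{\mathtt{off}}\ge0$ on $\on_t$. Hence $(\lambda_t)$ is $\mu$-conserved, and it has the same gain. The case $m=\mu=0$ shows that Proposition~\ref{prop:core} applies.

\emph{Solutions of \eqref{eq:pot} give payments.} Extend any element of $K_1$ as in Proposition~\ref{prop:core}. At a dead history, apply \eqref{eq:pot} to $(s,x)$ and to $(x,s)$ to obtain equality. The oscillation of the solution there is thus at most its largest oscillation at dead histories of any later stage. Since $D_t\to0$, the solution vanishes at dead histories.

Let $V_t$ and $U_t$ denote the solution at live histories of the two stages of period $t$. Then \eqref{eq:pot} says three things:
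\begin{itemize}
\item every off state minimizes $V_t(\cdot,h)$;
\item every on state minimizes $(V_t-U_t)(\cdot,h)$;
\item $\Delta U_t\ge\Delta(r_t+P_tV_{t+1})$.
\end{itemize}
Define
\[
\bar V_t(s,h)=V_t(s,h)-\inf_xV_t(x,h),\qquad Z_t(s,h)=U_t(s,h)+\inf_x(\bar V_t-U_t)(x,h).
\]
These functions are u.m.\ and $1$-Lipschitz in the state, and $|Z_t|\le D_t$. On $\off_t$ we have $Z_t\le\bar V_t=0$, and on $\on_t$ we have $Z_t=\bar V_t\ge0$. So \eqref{O} holds and $Z_t^+=\bar V_t$.

The difference $V_{t+1}-\bar V_{t+1}$ depends only on $h'$, whose law given $(h,a)$ does not depend on the state. Therefore
\[
\Delta Z_t=\Delta U_t\ge\Delta(r_t+P_tZ^+_{t+1}),
\]
which is \eqref{R}. By \eqref{eq:lip}, $w_t$ is $1$-Lipschitz in the state. Lemma~\ref{lem:pay} now gives DOIC payments with $\phi=0$ and the stated bound on $\rho_t$. This proves (i).

\emph{The least rent.} Let $\pi$ range over the measures on $S_1$ with $|\pi|=|\mu|$. By (F4),
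\[
\min_{V\in K_1}\int(V-\inf V)\,d\mu=\min_{V\in K_1}\sup_\pi\int V\,d(\mu-\pi)=\sup_\pi\Gamma_1(\mu-\pi).
\]
The left side equals $\int Z_1^+\,d\mu$ for the payments built from a minimizer. Since $\mu-\pi\le\mu$, the right side is at most the supremum in \eqref{eq:dual}. Together with \eqref{eq:weak}, this proves \eqref{eq:dual} and attainment.

To use a prescribed $\phi$, replace $\rho_t(h')$ by $\rho_t(h')+\phi_t(h)-\phi_{t+1}(h')$. The net prices, and hence the on-rents, do not change. The last sentence of the theorem follows from Proposition~\ref{prop:agree}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:approx}}

Take payments with violation at most $\varepsilon$. Let $\tilde Z_t$ equal $Z_t^+$ on $\on_t$ and $\min\{Z_t,0\}$ on $\off_t$. Then $\tilde Z$ satisfies \eqref{O} and $|\tilde Z_t-Z_t|\le\varepsilon$. Hence $\Delta\tilde Z_t\ge\Delta(r_t+P_t\tilde Z^+_{t+1})-5\varepsilon$. The computation in Appendix~\ref{app:weak} gives $J(\lambda)\le5\varepsilon\sum_t|\lambda_t|$ for every $0$-conserved $\lambda$. Let $\varepsilon\to0$ and apply Theorem~\ref{thm:main}. \hfill$\square$

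\section{Proof of Theorem~\ref{thm:smooth}}

Call $q$ a \emph{subgradient} of $f$ at $x$ if $f(s)\ge f(x)+q\cdot(s-x)-o(|s-x|)$ as $s\to x$ within the state space. If $f$ is Lipschitz and has a subgradient $q(v)$ at every $v$, then
\begin{equation}\label{eq:env}
f(s)-f(x)=\int_x^sq(v)\cdot dv .
\end{equation}
Indeed, $\theta\mapsto f(x+\theta(s-x))$ is absolutely continuous. At an interior point of differentiability, the two one-sided inequalities force its derivative to be $q\cdot(s-x)$.

\begin{lemma}\label{lem:sub}
Let bounded u.m.\ functions $Z_{t+1},\dots,Z_T$ satisfy \eqref{R} and \eqref{O}, with $w$ given by \eqref{eq:w}. Then $w_t(\cdot,h,a)$ is Lipschitz, uniformly in $(h,a)$, and has the subgradient $q_t(s,h,a)$ at every $s$.
\end{lemma}

\begin{proof}
For $t=T$, differentiate $r_T$ under the integral. Suppose that the claim holds at $t+1$. By \eqref{R}, each $x$ minimizes $Z_{t+1}(\cdot,h')-w_{t+1}(\cdot,h',\sigma_{t+1}(x,h'))$. So $Z_{t+1}$ is uniformly Lipschitz in the state and has the subgradient $q_{t+1}(x,h',\sigma_{t+1}(x,h'))$ at $x$.

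By \eqref{O}, $Z^+_{t+1}$ has this same subgradient at on states, and the subgradient $0$ at off states. Call the resulting field $\bar q$. For each $(y,\omega)$, the chain rule shows that $u_t(\cdot,a,y)+Z^+_{t+1}(\kappa_{t+1}(\cdot,h',\omega),h')$ has the subgradient
\[
\nabla u_t+(\mathrm{D}\kappa_{t+1})^\top\bar q(\kappa_{t+1},h').
\]
The difference quotients are uniformly bounded, so Fatou's lemma allows us to integrate the subgradient inequality over $(y,\omega)$. By the Markov property, the integral of the displayed vector is $q_t$.
\end{proof}

Suppose that payments are DOIC. By Lemma~\ref{lem:sub} and \eqref{R}, $Z_t(\cdot,h)$ is Lipschitz with subgradient $q_t(x,h,\sigma_t(x,h))$ at each $x$. Then \eqref{eq:env} gives $Z_t=g_t-c_t$, where $c_t(h)=-Z_t(o_t,h)$. It also shows that $\Delta w_t$ is the right side of \eqref{M}. Thus \eqref{R} gives \eqref{M}, \eqref{O} gives \eqref{L} and the inequalities for $c_t$, and \eqref{eq:Z} gives \eqref{eq:price}.

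Conversely, assume \eqref{M} and \eqref{L}. The function $g_t$ is bounded and Borel. An admissible $c_t$ exists: take the larger of $-\sup|g_t|$ and $\sup\{g_t(x,h):(x,h)\in\off_t\}$, which is u.m.\ by (F1).

For any admissible $c$, the functions $Z_t=g_t-c_t$ satisfy \eqref{O}. They satisfy \eqref{R} by backward induction, using Lemma~\ref{lem:sub}, \eqref{eq:env} and \eqref{M}. They are therefore Lipschitz in the state, and Lemma~\ref{lem:pay} gives DOIC payments. Finally, any payments that satisfy \eqref{eq:price} have on-rents $g_t-c_t$, by backward induction in \eqref{eq:Z}--\eqref{eq:w}. Hence they are DOIC. \hfill$\square$

\section{Proof of Proposition~\ref{prop:reset}}

Let $\Pi_k(s,h)$ equal $b_k(h)$ on $\off_k$ and $s$ on $\on_k$, and put $\Psi_k=\phi_k+Z_k$. By \eqref{O} and anchoring, $\phi_k(h)+Z^+_k(s,h)=\Psi_k(\Pi_k(s,h),h)$. With $a=\sigma_k(s,h)$ and $s'=\kappa_{k+1}(s,h',\omega)$, equations \eqref{eq:Z}--\eqref{eq:w} become
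\[
\Psi_k(s,h)=\int\E\Big[u_k(s,a,y)+\rho_k(h')+\Psi_{k+1}\big(\Pi_{k+1}(s',h'),h'\big)\Big]\,\nu_k(dy|h).
\]
Iterate this identity from $\Psi_t(b_t(h),h)=\phi_t(h)$ up to $\Psi_{T+1}=0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:plan}}

By Condition~\ref{c:dens} and dominated convergence, $r_t+P_tf$ is differentiable in the state, with uniformly bounded gradient, for every bounded u.m.\ $f$. If $f$ is Borel, so is the gradient. All hatted functions are therefore well defined, bounded and Borel.

Let payments be DOIC, and let $L$ attain $w_t(x,h,\sigma_t(x,h))$. Since $w_t\ge w_t^L$, condition \eqref{R} gives $\Delta Z_t(s,x,h)\ge\Delta w^L_t(s,x,h)$ for all $s$. Thus $Z_t(\cdot,h)$ is Lipschitz and has the subgradient $\nabla w^L_t(x,h,\sigma_t(x,h))$ at $x$. By continuity and \eqref{O}, it vanishes at common boundary points of the two regions. This proves the last assertion.

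Suppose that the payments are also anchored. Assume inductively that $Z^L_{t+1}=\hat Z^L_{t+1}$ for all $L\ge t$, which is trivial for $t=T$. Then $w^L_t=\hat w^L_t$. The subgradient just found, \eqref{eq:env} and anchoring give $Z_t=\hat Z_t$. Now \eqref{eq:Z} gives \eqref{eq:pprice}, and \eqref{eq:wL} gives $Z^L_t=\hat Z^L_t$. This completes the induction, so $(\hat Z,\hat w)$ satisfies \eqref{R} and \eqref{O}.

Conversely, suppose that $(\hat Z,\hat w)$ satisfies \eqref{R} and \eqref{O}. Each $\hat w_t$ is uniformly Lipschitz in the state, and by \eqref{R} so is $\hat Z_t$. The payments
\[
\phi_t=0,\qquad\rho_t(h,a,y)=\inf_s\big[\hat Z_t(s,h)-\hat w_t(s,h,a)\big]
\]
are thus bounded and Borel, and by \eqref{R} they satisfy \eqref{eq:pprice}. For any payments satisfying \eqref{eq:pprice}, backward induction in \eqref{eq:wL} gives $w^L_t=\hat w^L_t$ and $Z^L_t=\hat Z^L_t$. Hence $w_t=\hat w_t$ and $Z_t=\hat Z_t$, so these payments are DOIC and anchored. \hfill$\square$

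\end{document}
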